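# Optimal tip selection under the Tips Inflation Attack: exact limits for fixed and exponential delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well any tip selection policy can withstand the Tips Inflation Attack if honest blocks select $k$ tips on average. We consider a global ledger with Poisson arrivals of rate $\lambda$, independent writing delays, and an honest share $p$ with $pk>1$. Honest issuers cannot see blocks that are still being written. For a fixed delay $h$, the least mean number of tips is within $k$ of $\lambda h/\rho$, where $\rho>0$ solves $\rho=1-e^{-pk\rho}$. For an exponential delay of mean $h$ it is $\lambda h/(pk-1)+O(1)$ as $\lambda\to\infty$. In both cases we also find, in the limit of high load, the least fraction of blocks orphaned by an expiration time $\Delta$. It is the reciprocal of a tower of exponentials in the first case, and it vanishes exactly when $\Delta\ge 4h/(pk-1)$ in the second. These limits are approached by a feedback law that uses only the ages of the tips. All results concern the first approval of a block, not its confirmation.

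## I. Introduction

A distributed ledger must keep recording blocks even when some participants work against it. In a ledger built on a directed acyclic graph (DAG), such as the Tangle [1], they can do so by issuing blocks that approve none of the unapproved blocks, or *tips*. This is the Tips Inflation Attack studied by Ferraro, Penzkofer, King and Shorten [2]. Three kinds of countermeasure have been proposed: feedback on the number of parents [2], an expiration time after which a tip is abandoned [3], and filters on admission to the tips set [4].

The known formulas for these defences assume uniform random tip selection (URTS). Write $c=pk$. For a fixed delay, the fluid equilibrium has $\lambda hc/(c-1)$ tips [2], [3], and the controller of [2] moves along this curve by raising $k$. For an exponential delay and $c=2$ there are $1.2839\,\lambda h$ tips [5]. An expiration time $\Delta$ orphans a fraction of blocks that decays exponentially in $\Delta/h$ [3].

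Every parent costs storage and validation time. It is therefore natural to ask: *what is the best that any policy can achieve with $k$ parents on average, if it may use the whole visible ledger to decide both how many tips to approve and which ones?* To our knowledge this question has not been considered. For $c>1$, in the model of Sections III and IV, we obtain the following answers.

- **Number of tips.** We find the optimum for fixed and exponential delays. For $c=2$ and high load, the constants $2$ and $1.2839$ of URTS become $1.255\ldots$ and $1$.
- **Optimality of uniform selection.** For a delay $H$ of finite mean, treating all tips alike asymptotically minimises the number of tips as $c\downarrow1$ if and only if $\mathbb E\sin(\omega H)\ge0$ for all $\omega>0$.
- **Orphanage.** We find the exact optimum at high load for fixed and exponential delays. For every delay law we find, up to an additive constant, the shortest expiration time that allows an orphaned fraction $\varepsilon$ at high load. For a fixed delay it is $h\log^*(1/\varepsilon)+O(1)$, where $\log^*$ is the iterated logarithm. URTS needs a time of order $h\log(1/\varepsilon)$.
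- **A strict limit on parents.** For integer $k$, the exact orphanage limits can be approached at high load even if no honest block ever selects more than $k$ tips.

Several ingredients have precedents. Age-dependent attachment was studied in [6] as a proxy for random walk selection, and in [7] for its connectivity properties. A value close to $1.26$ is known for URTS in a model with synchronous rounds [8]; our policy for fixed delays in effect gives each tip its own rounds. Our single-tip problem is a relative of task replication, where static launch times suffice for one task [9]. Tower-type decay, obtained by spending heavily on rare survivors, occurs in coding with feedback [10] and in parallel load balancing [11]. The Fourier condition parallels a criterion for the clustering of soft particles [12].

## II. Structure of the paper

Sections III and IV define the ledger, the attack and the performance measures. Section V reduces lower bounds for all policies to a deterministic problem for one tip. Section VI gives the control law and proves its optimality. Section VII treats a strict limit on the number of parents and gives numerical values. Section VIII concludes.

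## III. The Tangle

We use the global ledger of [2], with random delays as in [5]. Blocks are issued according to a Poisson process of rate $\lambda$ on $[0,\infty)$. Each block carries three independent marks:

1. its type, which is honest with probability $p\in(0,1]$;
2. a delay $H\in(0,\infty)$, with distribution function $F$ and tail $\bar F=1-F$;
3. a uniform random seed.

A block $b$ issued at time $T_b$ chooses its parents at that moment, among the visible blocks. It *appears*, that is, becomes visible, at $\tau_b=T_b+H_b$, and its *age* at time $t$ is $t-\tau_b$. It is a tip from $\tau_b$ until a block that selected it appears. The number of tips at time $t$ is $L(t)$. Initially only the genesis is visible, and we do not count it as a tip.

### A. Tip selection policies

The *visible history* consists of the issue times, marks and parents of the blocks that have appeared. A *policy* is a measurable rule that determines the set of tips selected by an honest block from the time, the visible history and the block's seed. It may depend on $\lambda$, $p$ and $F$. A block that selects no tip attaches to an approved block, and such references are not counted.

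URTS, random walk selection and the controller of [2] are all policies. The essential restriction is that an honest issuer knows nothing about blocks that have not yet appeared. This describes a network of many small issuers.

## IV. Tips Inflation attack

An *attacker* chooses the parents of the dishonest blocks, with knowledge of everything issued so far. It does not control their issue times or delays. In the *Tips Inflation Attack* it selects no tips, and chooses its parents from the visible history alone. Our lower bounds use this attack, while our upper bounds hold against every attacker.

Given an expiration time $\Delta>0$, a block is *orphaned* if it has not been selected by age $\Delta$. We measure a policy by

$$\bar k=\limsup_{t\to\infty}\frac{\mathbb E[\text{number of tip selections by honest blocks up to time }t]}{p\lambda t},$$

$$\bar l=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E L(s)\,ds,\qquad 
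\bar\varepsilon(\Delta)=\limsup_{t\to\infty}\frac{\mathbb E\,\#\{b:\tau_b\le t,\ b\text{ orphaned}\}}{\lambda t}.$$

Fix a budget $k$ with $c=pk>1$. Let $l^*$ and $\varepsilon^*(\Delta)$ be the infima of $\bar l$ and $\bar\varepsilon(\Delta)$, under the Tips Inflation Attack, over all policies with $\bar k\le k$. Thus $\lambda l^*$ is the least mean number of tips when tips do not expire.

## V. Model

### A. A single tip

A *schedule* is a bounded measurable function $r:[0,\infty)\to[0,\infty)$, extended by zero to negative ages. Its supremum is $\|r\|$. Suppose that a tip of age $s$ is selected at rate $r(s)$, and define

$$R(t)=\int_0^t r(s)\,ds,\qquad A(t)=\int_0^t\bar F(t-s)r(s)\,ds,$$

$$S(t)=\exp\Big(-\int_0^tF(t-s)r(s)\,ds\Big)=e^{-R(t)+A(t)}.$$

Then $e^{-R(t)}$ is the probability that the block has not been selected by age $t$, and $S(t)$ is the probability that it is still a tip. Up to age $D$, the expected number of selections (the *cost*) and the expected time spent as a tip are

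$$C_D=\int_0^DS(t)r(t)\,dt,\qquad M_D=\int_0^DS(t)\,dt .$$

We omit the subscript when $D=\infty$.

### B. Reduction to a single tip

We use Watanabe's theorem in the following form [13, Theorem II.4.8]. An adapted marked point process whose compensator is deterministic and absolutely continuous in time is a Poisson process with that intensity, and its increments are independent of the past.

**Theorem 1.** *Consider any policy under the Tips Inflation Attack, and let $\gamma,\theta>0$ and $V,K\ge0$.*

*(a) Suppose that, for an unbounded set of values of $D$, every schedule satisfies $C_D+\gamma M_D\ge V-KS(D)$. Then $p\bar k+\gamma\bar l\ge V$.*

*(b) Suppose that every schedule satisfies $C_\Delta+\theta e^{-R(\Delta)}\ge V$. Then $p\bar k+\theta\bar\varepsilon(\Delta)\ge V$.*

*Proof:* Fix $n$, and let $b$ denote the $n$th block to appear. Let $\Pi$ be the marked Poisson process of blocks. Use $\Pi$ to drive an auxiliary ledger with the same rules as the true one, except that every block that selects $b$ is erased when issued. In this ledger $b$ remains a tip for ever.

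Let $\mathcal E$ be the set of pairs (issue time, marks) at which a block would be erased. This set is predictable and places no condition on the delay. In terms of the age $s$ of $b$, it therefore has intensity $r(s)\,ds\,F(dH)$, for a schedule $r\le p\lambda$ determined by $\Pi$.

Take an independent copy $\Pi'$ of $\Pi$ and put

$$\hat\Pi=\Pi|_{\mathcal E^c}+\Pi'|_{\mathcal E}.$$

In the joint filtration $\hat\Pi$ has the same deterministic compensator as $\Pi$, and hence the same law. Drive the true ledger by $\hat\Pi$. By induction over successive events, the two ledgers have the same visible history until a point of $\Pi'|_{\mathcal E}$ appears. Until then, the blocks that select $b$ in the true ledger are exactly the points of $\Pi'|_{\mathcal E}$. At that moment $b$ ceases to be a tip.

Given $\Pi$, the time $\tau_b$ is fixed and $\Pi'|_{\mathcal E}$ is Poisson with intensity $r(s)\,ds\,F(dH)$. So, conditionally on $\Pi$ and up to age $D$, the block $b$ receives on average $C_D$ selections and spends on average time $M_D$ as a tip. It is orphaned with conditional probability $e^{-R(\Delta)}$.

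For (a), monotonicity gives $S(D)\le M_D/D$, so that $C_D+(\gamma+K/D)M_D\ge V$. Multiply by $\mathbf 1\{\tau_b\le t\}$, take expectations and sum over $n$. Everything counted on the left happens by time $t+D$. The expected number of blocks with $\tau_b\le t$ is $\lambda\int_0^tF\sim\lambda t$. Hence $p\bar k+(\gamma+K/D)\bar l\ge V$, and we let $D\to\infty$. The same summation with $D=\Delta$ proves (b). ∎

*Remark:* Ignoring the attacker's blocks does not remove these limits. Summing only over honest $b$ gives the same inequalities for the averages per honest block, with $\bar k$ in place of $p\bar k$.

## VI. Control algorithm

Given a schedule with $\|r\|\le p\lambda$, consider the control law

$$k(t)=\sum_{\text{tips }b}w_b(t),\qquad w_b(t)=\frac{r(t-\tau_b)}{p\lambda}.\tag{1}$$

For constant $r$ this is proportional feedback on $L(t)$, as in the controller of [2] with unit gain above its set point. We realise (1) by systematic sampling [14].

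> **Algorithm 1.** For an honest block issued at time $t$:
> 1. Lay half-open intervals of lengths $w_b(t)$ end to end, one for each tip.
> 2. Draw $U$ uniformly from $[0,1)$.
> 3. Select the tips whose intervals meet $U+\mathbb Z$.

Tip $b$ is selected with probability $w_b(t)$, and the number of tips selected is $\lfloor k(t)\rfloor$ or $\lceil k(t)\rceil$.

**Theorem 2.** *If $\|r\|\le p\lambda$, then against every attacker Algorithm 1 satisfies*

$$p\bar k\le C,\qquad \bar l\le M,\qquad \bar\varepsilon(\Delta)\le e^{-R(\Delta)}.$$

*Equality holds under the Tips Inflation Attack.*

*Proof:* While $b$ is a tip, the honest blocks that select it have intensity $r(s)\,ds\,F(dH)$ at age $s$. Once $b$ ceases to be a tip, continue this process with independent fictitious points of the same intensity. By Watanabe's theorem the result is Poisson and independent of the past at $\tau_b$.

If $b$ is a tip at age $s$, none of these points has appeared, an event of probability $S(s)$. If $b$ is orphaned, there is no point up to age $\Delta$, an event of probability $e^{-R(\Delta)}$. Integrating over ages and summing over blocks gives the three bounds. Under the Tips Inflation Attack both implications are equivalences, and equality follows by counting up to age $D$ and letting $D\to\infty$. ∎

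*Remark:* A lower bound $p_0$ on $p$ suffices. Weights computed with $p_0$ implement the schedule $(p/p_0)r$, whose $S$ is no larger than that of $r$. Hence $\bar k\le C/p_0$, and the other two bounds remain valid.

Two delay laws admit explicit solutions. We record the formulas needed for each.

*Fixed delay $H=h$.* Here $S(t)=e^{-R(t-h)}$. Put $a_j=R((j+1)h)-R(jh)$ and $s_j=e^{-(a_0+\dots+a_{j-1})}$, with $s_0=1$. Since $S\ge s_j$ on $[jh,(j+1)h]$,

$$C_{nh}\ge\sum_{j<n}s_ja_j,\qquad M_{nh}\ge h\sum_{j<n}s_j.\tag{2}$$

Conversely, take any masses $a_j\ge0$ and a height $\nu>0$. The *pulse schedule* starts at age zero and equals $\nu$ on successive intervals of lengths $a_j/\nu$, separated by pauses of length $h$. From the start of pulse $j$ onwards we have $S\le s_j$, so

$$C\le\sum_js_ja_j,\qquad M\le\sum_js_j\,(h+a_j/\nu).\tag{3}$$

*Exponential delay of mean $h$.* Here $hS'=-AS$ and $r=A'+A/h$ almost everywhere. Integration by parts gives

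$$C_D=1-S(D)+S(D)A(D)+\frac1h\int_0^DSA^2,\qquad \frac1h\int_0^DSA=1-S(D).\tag{4}$$

We shall also use, for $W>0$, the inequality

$$a+We^{-a}\ge1+\ln W,\quad\text{with equality at }a=\ln W.\tag{5}$$

### A. The smallest tips set

**Theorem 3.** *Let $c=pk>1$.*

*(a) If $H=h$ and $\rho\in(0,1)$ solves $\rho=1-e^{-c\rho}$, then for every $\lambda$*

$$\frac{\lambda h}{\rho}\le\lambda l^*\le\frac{\lambda h}{\rho}+k .$$

*(b) If $H$ is exponential with mean $h$, then $\lambda l^*\ge\lambda h/(c-1)$ for every $\lambda$, and the difference between the two sides stays bounded as $\lambda\to\infty$.*

*Proof:* (a) Put $a=c\rho$ and $g=e^a-1-a$. By (5) with $W=e^a$, we have $a_j+g\ge e^a(1-e^{-a_j})$. Multiply by $s_j$, sum, and use (2) and $s_n\le S(nh)$:

$$C_{nh}+\frac ghM_{nh}\ge e^a(1-s_n)\ge e^a-e^aS(nh).$$

Theorem 1 gives $c+gl^*/h\ge e^a$. Since $\rho e^a=e^a-1$, we have $e^a-c=g/\rho$, and so $l^*\ge h/\rho$.

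For the upper bound take pulses of mass $a$ and height $p\lambda$. Then $\sum_js_j=1/\rho$, and (3) gives $C\le c$ and $M\le h/\rho+k/\lambda$. Apply Theorem 2.

(b) Put $a=c-1$. From (4) and $A^2+a^2\ge2aA$,

$$C_D+\frac{a^2}hM_D\ge(1+2a)(1-S(D)).$$

Theorem 1 gives $c+a^2l^*/h\ge1+2a$, that is, $l^*\ge h/a$.

Now let $p\lambda h>a$. Take $r=p\lambda$ until $A$ reaches $a$, which happens at age $\delta=-h\ln(1-a/(p\lambda h))=O(1/\lambda)$. Afterwards take $r=a/h$, which keeps $A=a$. Then $M\le\delta+h/a$. Since $A\le a$ throughout, (4) gives $C\le1+a=c$. ∎

For a fixed delay, the nominal level $2\lambda h$ of [2] corresponds to $c=2\ln2$. Two parents on average can therefore hold the tips set at that level, up to two tips, against an attacker with a share $1-\ln2\approx30.7\%$.

### B. When uniform selection is asymptotically optimal

A constant schedule selects all tips with equal probability. If $\mathbb EH=h<\infty$, such schedules satisfy $(C-1)M\to h$ as their rate tends to zero, as shown in the next proof. This agrees with the divergence $h/(c-1)$ found in [2]. We now determine when the constant $h$ can be improved.

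**Theorem 4.** *Let $\mathbb EH=h<\infty$. Fix $\lambda$ and $k>1$, and let $p\downarrow1/k$. If*

$$\mathbb E\sin(\omega H)\ge0\quad\text{for all }\omega>0,\tag{6}$$

*then $(c-1)l^*\to h$. Otherwise $\limsup\,(c-1)l^*<h$.*

*Proof:* Since $S=e^{-R+A}$,

$$C_D=1-e^{-R(D)}+\int_0^Dre^{-R}(e^A-1).\tag{7}$$

*Upper bounds.* Let $r=\mu f$, where $f(t)=1+\beta\cos\omega t$ and $\beta\in\{0,1\}$. As $\mu\to0$ we have $R(t)=\mu t+O(\mu)$ and $A(t)\le2\mu h$, uniformly in $t$. Hence $\mu M\to1$, and by (7)

$$\frac{C-1}\mu=(1+O(\mu))\int_0^\infty\bar F(x)\int_x^\infty\mu e^{-\mu t}f(t)f(t-x)\,dt\,dx.$$

The inner integral is at most $4$. It tends to $1+\frac\beta2\cos\omega x$, the mean of $f(t)f(t-x)$ over a period. By dominated convergence,

$$\frac{C-1}{\mu}\to h':=h+\beta\,\frac{\mathbb E\sin(\omega H)}{2\omega}>0.$$

Take $\mu=(c-1)/h''$ with any $h''>h'$. Then $C\le c$ for $c$ near $1$, and Theorem 2 gives $\limsup(c-1)l^*\le h''$. Thus the limit superior is at most $h$, and it is strictly smaller if (6) fails.

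*Lower bound.* The function $\bar F(|x|)$ has Fourier transform $2\,\mathbb E\sin(\omega H)/\omega$. Under (6), the form

$$\langle f,g\rangle=\iint\bar F(|t-s|)f(s)g(t)\,ds\,dt$$

is therefore positive semidefinite on $L^2(\mathbb R)$. Fix $\eta\in(0,1)$, and choose $B$ with $\int_0^B\bar F\ge(1-\eta)h$. Let $I$ be an interval of length $\ell$ with $\int_Ir=\eta$, and let $I^+$ be its $B$-neighbourhood. Then

$$\langle r\mathbf 1_I,\mathbf 1_{I^+}\rangle\ge2(1-\eta)\eta h,\qquad\langle\mathbf 1_{I^+},\mathbf 1_{I^+}\rangle\le2h(\ell+2B).$$

Also $\int_IrA\ge\frac12\langle r\mathbf 1_I,r\mathbf 1_I\rangle$. For $\gamma>0$, the Cauchy–Schwarz inequality now gives

$$\int_I(rA+\gamma)\ge\frac{(1-\eta)^2\eta^2h}{\ell+2B}+\gamma\ell\ge2(1-\eta)\eta\sqrt{\gamma h}-2\gamma B=:(e^\eta-1)v .$$

Here $v>0$ when $\gamma$ is small.

Cut $[0,D]$ at the first times at which $R$ equals $\eta,2\eta,\dots,n\eta$, where $n=\lfloor R(D)/\eta\rfloor$. On the $j$th interval, $S\ge e^{-R}\ge e^{-j\eta}$. Using (7) and $e^A-1\ge A$, and summing over these intervals,

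$$C_D+\gamma M_D\ge(1+v)(1-e^{-n\eta})\ge(1+v)\big(1-e^\eta S(D)\big).$$

Theorem 1 gives $c+\gamma l^*\ge1+v$. With $\gamma=(c-1)^2/h$ this becomes

$$\frac{(c-1)l^*}h\ge\frac{2(1-\eta)\eta-2(c-1)B/h}{e^\eta-1}-1 .$$

The right side tends to $1$ when we let $c\downarrow1$ and then $\eta\downarrow0$. ∎

*Remark:* Condition (6) holds if $H$ has a non-increasing density, since such a law is a mixture of uniform laws on intervals $[0,b]$. It fails whenever $H\ge h_0>0$. Indeed, $f=\mathbf 1_{[0,\delta]}-\mathbf 1_{[\delta,2\delta]}$ with $2\delta<h_0$ then has $\langle f,f\rangle=0$, whereas (6) and Plancherel's theorem would give $\langle f,f\rangle>0$. Any positive minimum latency thus makes uniform selection suboptimal near $c=1$.

### C. The least orphanage

Let $\psi(y)=e^{y-1}$, and write $\psi^n$ for its $n$-fold composition.

**Theorem 5.** *Let $c=pk>1$ and $\Delta>0$.*

*(a) If $H=h$ and $n=\lceil\Delta/h\rceil$, then for every $\lambda$*

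$$\varepsilon^*(\Delta)\ge\max_{y\ge c}\frac{y-c}{\psi^n(y)},\tag{8}$$

*with equality for all sufficiently large $\lambda$.*

*(b) If $H$ is exponential with mean $h$, then for every $\lambda$*

$$\varepsilon^*(\Delta)\ge\sup_{x>0}\;e^{-x}\Big(1-c+\frac{4hx}{4h+\Delta x}\Big)^+,\tag{9}$$

*and $\varepsilon^*(\Delta)$ converges to the right side as $\lambda\to\infty$. This limit is zero if and only if $\Delta\ge4h/(c-1)$.*

*Proof:* (a) We may set $r=0$ after age $\Delta$. For $y\ge1$ put $y_j=\psi^j(y)$, so that $y_j=1+\ln y_{j+1}$. By (5),

$$s_ja_j+s_{j+1}y_{j+1}\ge s_jy_j,$$

with equality when $a_j=y_j-1$. Summing over $j<n$ and using (2) gives $C_\Delta+y_ne^{-R(\Delta)}\ge y$. Theorem 1 yields (8).

Now take $a_j=y_j-1$ for $j<n$. The sum $\sum_{j<n}s_ja_j$ is continuous in $y$, vanishes at $y=1$, and is at least $y-1$. Let $y$ be the smallest value at which it equals $c$. The equality case gives $s_n=(y-c)/y_n$. Since $(n-1)h<\Delta$, these $n$ pulses fit into $[0,\Delta]$ if their height is large enough. By (3) and Theorem 2 they attain (8) for large $\lambda$.

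(b) Put $z=\sqrt S$, so that $SA^2/h=4h(z')^2$. We use $e^{-R}=Se^{-A}$, then (4) and (5), and then the Cauchy–Schwarz inequality:

$$\begin{aligned}
C_\Delta+e^xe^{-R(\Delta)}&\ge1+xz(\Delta)^2+4h\int_0^\Delta(z')^2\\
&\ge1+xz(\Delta)^2+\frac{4h}\Delta\big(1-z(\Delta)\big)^2\\
&\ge1+\frac{4hx}{4h+\Delta x}=:V(x).
\end{aligned}$$

The last step minimises over $z(\Delta)$. Theorem 1 yields (9).

For the converse put $t_*=\Delta+4h/x$. Consider the measure on $[0,\Delta]$ with density

$$\frac2{t_*-t}+\frac{2h}{(t_*-t)^2},$$

an atom $2h/t_*$ at $0$, and an atom $x/2$ at $\Delta$. For this measure $z(t)=1-t/t_*$, while $A(t)=2h/(t_*-t)$ on $[0,\Delta)$ and $A(\Delta)=x$. Every inequality above is then an equality. Its cost and orphanage probability are

$$C(x)=V(x)-\Big(\frac{4h}{4h+\Delta x}\Big)^2,\qquad e^{-R(\Delta)}=e^{-x}\big(V(x)-C(x)\big)\le e^{-x}.$$

Spreading the atoms over short intervals inside $[0,\Delta]$ gives a schedule with the same $R(\Delta)$. As these intervals shrink, $S$ converges uniformly because $F$ is Lipschitz, and so the cost tends to $C(x)$.

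The function $C(x)$ is continuous and strictly increasing, with limits $0$ and $1+4h/\Delta$. If $c<1+4h/\Delta$, let $x$ increase to the root of $C(x)=c$. Otherwise let $x\to\infty$. In both cases we obtain schedules of cost less than $c$ that approach (9), and Theorem 2 applies for large $\lambda$. Finally, (9) is positive exactly when $c<\sup V=1+4h/\Delta$. ∎

### D. General delays

Define $u_0=1$, $u_{j+1}=e^{u_j}$ and $\log^*x=\min\{j:u_j\ge x\}$. For $j\ge1$ and $\varepsilon\in(0,1)$, put

$$Q_j=\min\{t:F(t)\ge1/u_j\},\qquad\Phi(\varepsilon)=\sum_{j=1}^{\log^*(1/\varepsilon)}Q_j .$$

Similar sums of quantiles govern the explosion of branching processes [15]. For a fixed delay, $\Phi(\varepsilon)=h\log^*(1/\varepsilon)$. For a latency $h_0$ followed by an exponential proof of work, $\Phi(\varepsilon)=h_0\log^*(1/\varepsilon)+O(1)$.

**Theorem 6.** *For every $F$ and $c>1$ there is a constant $B$ such that the following hold for all $\varepsilon\in(0,1)$.*

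*(a) For every $\lambda$, a policy with $\bar k\le k$ and $\bar\varepsilon(\Delta)\le\varepsilon$ under the Tips Inflation Attack must have $\Delta\ge\Phi(\varepsilon)-B$.*

*(b) If $p\lambda\ge1+\ln(1/\varepsilon)$, some schedule supported on $[0,\Phi(\varepsilon)+B]$ achieves $\bar k\le k$ and $\bar\varepsilon(\Phi(\varepsilon)+B)\le\varepsilon$ against every attacker.*

*Proof:* Write $n=\log^*(1/\varepsilon)$ and $x=\ln(1/\varepsilon)$.

(a) Put $K=c+2$ and $d=1+\ln K$. By Theorem 1(b) with $\theta=1/\varepsilon$, some schedule has $C_\Delta+e^{-R(\Delta)}/\varepsilon\le K$. In particular $C_\Delta\le K$ and $R(\Delta)\ge x-d$.

Define $x_0=0$ and $x_{j+1}=e^{x_j+d}$. Whenever $x_j\le R(\Delta)$, let $t_j$ be the first time at which $R=x_j$. Since $S$ is non-increasing, $S(t_{j+1})x_{j+1}\le C_\Delta\le K$. Therefore

$$x_j+1\le-\ln S(t_{j+1})\le x_j+F(t_{j+1}-t_j)\,x_{j+1},$$

and so $F(t_{j+1}-t_j)\ge1/x_{j+1}$.

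Choose $m$ with $u_m\ge2(d+1)$. Then $x_j+d+1\le u_{j+m}$ for all $j$, by induction, because this inequality implies $x_{j+1}\le u_{j+m+1}/e$. Hence $t_j-t_{j-1}\ge Q_{j+m}$.

If $n>m+2$, then $x>u_{n-2}$, so $t_j$ is defined for all $j\le n-m-2$. It follows that

$$\Delta\ge\sum_{i=m+1}^{n-2}Q_i\ge\Phi(\varepsilon)-(m+2)Q_1 .$$

If $n\le m+2$, the last expression is at most zero and there is nothing to prove.

(b) Put $\alpha=(c-1)/6$. The constant schedule $\mu$ has cost at most $\mu t+1/F(t)$ for every $t$ with $F(t)>0$. We can therefore fix $\mu\in(0,1]$ with cost at most $1+\alpha$. Choose $m\ge2$ with $\sum_{j>m}1/u_j\le\alpha$. Follow the constant schedule until an age $t_0$ at which $S\le\alpha/u_m^3$.

Then, for $j=m,m+1,\dots$, apply a pulse of mass $u_j^3$ and height $1+x$, followed by a pause of length $Q_j$. The first pulse costs at most $\alpha$. After pause $j$,

$$S\le\exp\big(-u_j^3F(Q_j)\big)\le e^{-u_j^2}\le u_{j+1}^{-4},$$

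so the next pulse costs at most $1/u_{j+1}$. The total cost is at most $1+3\alpha=(1+c)/2$.

Stop the schedule as soon as $R=x$. The pulses then have total length at most $1$. Only pauses with $j<n$ occur, since $u_j^3\ge x$ for $j\ge n$. The support thus lies in $[0,t_0+1+\Phi(\varepsilon)]$, where $t_0$ does not depend on $\varepsilon$. Theorem 2 completes the proof. ∎

## VII. Implementation Details and Numerical Values

Algorithm 1 meets the budget on average, but a block format may impose a strict limit on the number of parents. At high load this does not change the attainable orphanage.

**Theorem 7.** *Let $k$ be an integer with $c=pk>1$. There are policies in which no honest block selects more than $k$ tips, with the following guarantees against every attacker.*

*(a) For a fixed or exponential delay and any $\Delta,\eta>0$, the fraction $\bar\varepsilon(\Delta)$ exceeds the right side of (8) or (9), respectively, by at most $\eta$ for all large $\lambda$.*

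*(b) For every $F$ there are $B',\gamma>0$, independent of $\lambda$, such that $\bar\varepsilon(\Phi(1/\lambda)+B')\le e^{-\gamma\sqrt\lambda}$ for all large $\lambda$.*

*Proof:* Consider a nonzero schedule that is constant on the cells $[j\delta,(j+1)\delta)$ and vanishes from $\Delta-\delta$ onwards. Assume that

$$\|r\|\le p\lambda,\qquad e^{\delta\|r\|}C\le p\kappa\quad\text{for some }\kappa<k.\tag{10}$$

Run Algorithm 1 with $\tau_b$ replaced by $\sigma_b=\delta\lceil\tau_b/\delta\rceil$. At each grid time $t\in\delta\mathbb N$, compute $k(t)$. If it exceeds $k$, *drop* every tip of positive weight, giving it weight zero from then on. The sum of the weights cannot increase between grid times, so no block selects more than $k$ tips.

*Probability of a drop.* Fix a grid time $t$, and define $\beta$ by $e^{\beta\|r\|}=k/\kappa$. For $T_b\le s<t$, let $\chi_b(s)$ be the indicator that, by time $s$, the block $b$ has not been dropped, has not ceased to be a tip, and has not been selected by an honest block due to appear by $t$. Put

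$$Y_b(s)=1+\big(e^{\beta r(t-\sigma_b)}-1\big)\chi_b(s)\exp\Big(-\int_s^tF(t-v)\,r(v-\sigma_b)\,dv\Big),$$

and $Y_b(s)=1$ for $s<T_b$. Let $Z=\prod_bY_b^{1/(k+1)}$. Almost surely $Z(t-)\ge\exp(\beta p\lambda k(t)/(k+1))$, where $k(t)$ is evaluated before any drop at $t$.

In the filtration of the issued blocks and their marks, $Y_b$ changes in four ways:

1. At $T_b$ it jumps to $1+g(t-\sigma_b)$, where $g=(e^{\beta r}-1)S$ and $g=0$ at negative ages.
2. It grows continuously at speed $(Y_b-1)F(t-s)r(s-\sigma_b)$.
3. Honest selections reset it to $1$ at rate $F(t-s)r(s-\sigma_b)$.
4. Any other event can only decrease it.

One new block changes at most $k+1$ factors. By the inequality of arithmetic and geometric means, the resulting relative jump of $Z$ is at most $1/(k+1)$ times the sum of the relative jumps of the $Y_b$. (This is a dynamic version of Finner's inequality [16].) In the resulting bound on the drift, items 2 and 3 cancel. The relative drift of $Z$ at time $s$ is therefore at most the deterministic quantity

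$$\frac\lambda{k+1}\,\mathbb E\,g\big(t-\delta\lceil(s+H)/\delta\rceil\big).$$

Discounted at this rate, $Z$ is a nonnegative local supermartingale. Hence

$$\mathbb EZ(t-)\le\exp\Big(\frac{\lambda\delta}{k+1}\sum_{j\ge0}g(j\delta)\Big).$$

By convexity, $g\le(k/\kappa-1)\,rS/\|r\|$. Since $\ln S$ is $\|r\|$-Lipschitz, (10) gives $\delta\sum_jr(j\delta)S(j\delta)\le p\kappa$. Markov's inequality yields

$$\mathbb P(k(t)>k)\le e^{-\Gamma\lambda/\|r\|},\qquad\Gamma=\frac p{k+1}\Big(k\ln\frac k\kappa-k+\kappa\Big)>0 .$$

*Orphanage.* The tips dropped at $t$ appeared during $[t-\Delta,t]$. The number of blocks appearing in that interval is Poisson with mean at most $\lambda\Delta$, so its $L^2$ norm is at most $\lambda\Delta+1$. As in Theorem 2, a block is orphaned without being dropped with probability at most $e^{-R(\Delta)}$. By the Cauchy–Schwarz inequality,

$$\bar\varepsilon(\Delta)\le e^{-R(\Delta)}+\frac{\lambda\Delta+1}{\lambda\delta}\,e^{-\Gamma\lambda/(2\|r\|)}.\tag{11}$$

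*Choice of schedule.* Two integrable schedules satisfy $|S-\tilde S|\le\|r-\tilde r\|_1$, and hence

$$|C-\tilde C|\le(1+\|r\|_1)\,\|r-\tilde r\|_1.\tag{12}$$

For (a), the proof of Theorem 5 provides a schedule on $[0,\Delta]$, independent of $\lambda$, with $C<c$ and with $e^{-R(\Delta)}$ arbitrarily close to the optimum. For a fixed delay this is obtained by decreasing $y$ slightly. Approximate the schedule in $L^1$ by a step function on a fine grid, with no larger supremum and vanishing from $\Delta-\delta$ onwards. By (12), condition (10) holds for large $\lambda$, and the last term of (11) tends to zero.

For (b), take the schedule of Theorem 6(b) with $\varepsilon=e^{-\sqrt\lambda}$. It has $\|r\|_1=\sqrt\lambda$, $\|r\|\le1+\sqrt\lambda$, cost at most $(1+c)/2$, and $O(\log^*\lambda)$ jumps. Average it over cells of length $\delta=\lambda^{-2}$. By (12) the cost changes by $o(1)$, so (10) holds for large $\lambda$ with a fixed $\kappa<k$. Since $\Phi(e^{-\sqrt\lambda})\le\Phi(1/\lambda)+Q_1$, the claim follows from (11). ∎

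*Remark:* Unused parent slots may be filled with arbitrary tips. These extra selections act like those of an attacker, so the guarantees are unchanged.

The table compares orphaned fractions at high load for a fixed delay and $c=2$. The URTS row solves $\varepsilon=e^{-(1+\varepsilon)\Delta/h}$, which follows from [3, Theorems 3 and 4]. The other row evaluates (8). No simulation is involved.

| $\Delta$ | $h$ | $2h$ | $3h$ | $4h$ |
|---|---|---|---|---|
| URTS | $0.28$ | $0.11$ | $0.044$ | $0.017$ |
| Optimal | $0.14$ | $0.021$ | $2.2\times10^{-4}$ | $<10^{-44}$ |

With an average budget, a moderate load suffices. Take $\lambda h=100$, as in the simulations of [2], with $p=1$ and $k=2$. Pulses of height $\lambda$ and masses $1,2,4,70$ end at age $3.77h$. They cost at most $1+2e^{-1}+4e^{-3}+70e^{-7}<2$, and they orphan a fraction $e^{-77}$ of the blocks.

## VIII. Conclusions and Future Lines of Research

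For fixed and exponential delays, we have determined the smallest tips set and the least orphanage that a budget of parents allows at high load under the Tips Inflation Attack. Both limits are approached by feedback on the ages of the tips, and no other visible information improves on them. For general delays we have determined the shortest expiration time up to an additive constant.

The model assumes a single global ledger and an attacker who does not control timing. It also counts a selection by any block, including an attacker's, as an approval. Local views of the ledger, the effect of these schedules on confirmation times, and exact optima for other delay laws remain open.
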